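# The Width of Optimal $l_1/l_\infty$ Multi-output Polynomial Networks and Factorization Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-output polynomial networks and factorization machines share one set of basis vectors across all outputs. With $n$ examples, $d$ features and $m$ outputs, Blondel et al. showed that $nm+1$ basis vectors suffice for optimality, and that $dm$ suffice under the $l_1$ penalty. They asked whether the first bound can be tightened for group-sparse penalties. We answer this question for the $l_1/l_\infty$ penalty. Let $D=m\min(n,p)$, where $p\approx d^2/2$ is the number of quadratic features. For all $d\ge3$, $n\ge6$ and $m\ge1$, the worst-case number of basis vectors needed for exact optimality is $\Theta(\min\{D,\sqrt{2^mD}\})$. We also find the leading constant when $n,d,m\to\infty$ and $D/2^m$ tends to $0$ or $\infty$. With enough examples the answer is $\Theta(\min\{md^2,\,d\sqrt{m2^m}\})$, which can exceed $dm$ by a factor exponential in $m$. The lower bounds use the squared loss. For polynomial networks with $m\ge3$ and unrestricted $n$, they extend to the multi-class logistic loss up to a constant factor. The same constructions show that the known upper bound on the size of a parent of compatible binary quantum measurements has the right order in every dimension $d\ge3$.

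## 1 Introduction

Polynomial networks (PNs) [2] and factorization machines (FMs) [3] represent a quadratic function by a list of basis vectors, or hidden units. The length of this list, the width, determines the cost of storing and evaluating the model. Blondel, Niculae, Otsuka and Ueda [1] extended both models to vector-valued outputs. They train over all basis vectors at once, and a sparsity-inducing penalty decides which ones are used.

Their Proposition 1 shows that $nm+1$ units suffice for the $l_1$, $l_1/l_2$ and $l_1/l_\infty$ penalties. For $l_1$, each output can be diagonalized separately, which gives the bound $dm$. This argument fails for the other two penalties, and [1] leaves open whether a tighter bound holds for them.

The $l_1/l_\infty$ penalty is the one that rewards sharing most, since a unit used by all outputs costs no more than a unit used by one. Any quadratic model can be written with $dm$ units, so one might expect this penalty to select at most that many. We show that its optimal solutions can be forced to use far more.

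**Our contributions.**

1) We give an **upper bound** of $\min\{D,\sqrt{2^{m+1}D}\}$ on the width, where $D$ is defined in (2). It follows from a classical rank-reduction argument. (§3)

2) Our main result is that this bound is **tight up to an absolute constant** for all $d\ge3$, $n\ge6$ and $m\ge1$, for both PNs and FMs with the squared loss (Theorem 1). It is **tight up to a factor $1+o(1)$** when $n,d,m\to\infty$ and $D/2^m$ tends to $0$ or $\infty$. The main construction turns edge-coloured trees into training problems, and reduces the width to a count of sums of vertex labels in $\mathbb F_2^m$. (§4, §5)

3) We transfer the lower bound to **multi-class logistic** PNs, with $n$ unrestricted, and to **parents of compatible binary measurements**. We also show that large width is a property of exact optimality: if the penalty may grow by a factor $1+\delta$, then $O(dm/\delta^2)$ units suffice. (§6)

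We do not treat the $l_1/l_2$ penalty.

## 2 Background and related work

**Notation.** We write $[m]=\{1,\dots,m\}$, and $e_c$ for a standard basis vector. For $\xi\in\mathbb F_2^m$ and $s\in\{\pm1\}^m$, let $\chi_\xi(s)=\prod_{c:\xi_c=1}s_c$. For tuples of matrices, $\langle\Gamma,W\rangle=\sum_c\operatorname{tr}(\Gamma_cW_c)$. The tuple $(v_chh^{\mathrm T})_{c\in[m]}$ is denoted by $v\otimes hh^{\mathrm T}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

**Multi-output PNs and FMs.** A network $U$ is a collection of units $(h_j,v_j)$, with $h_j\in\mathbb R^d$, $\|h_j\|_2\le1$ and $v_j\in\mathbb R^m\setminus\{0\}$. Its output is
$$o(x;U)=\sum_j\sigma(h_j,x)\,v_j,$$
where $\sigma(h,x)=(h^{\mathrm T}x)^2$ for PNs and $\sigma(h,x)=\sum_{a<b}h_ah_bx_ax_b$ for FMs. The output depends only on the tuple $W(U)=\sum_jv_j\otimes h_jh_j^{\mathrm T}$, and for FMs only on its off-diagonal entries. The training problem of [1] with the $l_1/l_\infty$ penalty is
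$$\min_U\ \sum_{i=1}^n\ell\big(y_i,o(x_i;U)\big)\quad\text{s.t.}\quad\|U\|_{1,\infty}:=\sum_j\|v_j\|_\infty\le\tau,\tag{1}$$
where $\ell(y,\cdot)$ is convex on $\mathbb R^m$. The number of units is the row support $\|U\|_{0,\infty}$ of [1].

**Width bounds.** Bounds of the form $nm+1$ come from Carathéodory's theorem. For vector-valued networks with a Euclidean output norm, Shenouda et al. [4] obtain the width bound $\min\{n^2,nm\}$. The number of terms in a norm-attaining decomposition of a tensor is the nuclear rank of Friedland and Lim [5]. For semidefinite programs, Barvinok [6] and Pataki [7] showed that the rank of some optimal solution grows only as the square root of the number of constraints. We are not aware of a published lower bound for (1) that exceeds the order $dm$.

**Lower bounds from contact sets.** A standard way to bound a Carathéodory number from below is to find a nonnegative function with finitely many zeros, and then compute the dimension that the zeros span. We take this idea from work on quadrature and moment problems [8, 9]. Related faces of the set of separable states are studied in [10]. Here the nonnegative object is a matrix pencil that is positive semidefinite on a cube, as in the matrix cube problem of Ben-Tal and Nemirovski [11]. What is new is the construction of pencils whose kernels span almost as much as the dimension allows.

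**Compatible measurements.** Linear matrix inequalities of this kind are closely related to joint measurability in quantum theory [12]. Skrzypczyk, Hoban, Sainz and Linden [13] studied how many outcomes a parent measurement needs. For $m$ compatible binary measurements on $\mathbb C^d$, they proved that $(m+1)d^2$ outcomes suffice.

## 3 An upper bound on the width

Let $K(n,d,m)$ be the smallest integer such that every instance of (1) with these dimensions has an optimal solution with at most $K(n,d,m)$ units. This quantity is defined separately for PNs and FMs, and our statements apply to both unless noted. Let $p=d(d+1)/2$ for PNs and $p=d(d-1)/2$ for FMs, and put
$$D=m\min(n,p),\qquad B=\min\big\{D,\ \sqrt{2^{m+1}D}\big\}.\tag{2}$$

**Proposition 1** (Upper bound). *For all $n,d,m$, we have $K(n,d,m)\le B$.*

The proof is in Appendix A. Each $v_j$ is a nonnegative combination of sign vectors, so we can group the units by sign vector. This turns (1) into a problem over $2^m$ positive semidefinite matrices $G_s$. The argument of [6, 7] then gives an optimal solution whose ranks $r_s$ satisfy
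$$\sum_s\frac{r_s(r_s+1)}2\le D.$$

To attain $B$, an instance must nearly saturate this inequality, with the ranks spread as evenly as possible over the sign vectors. It must also exclude every solution that saves units by using entries $|v_{j,c}|<\|v_j\|_\infty$.

## 4 Training problems that force many units

**Certificates.** A *certificate* is a tuple $\Gamma=(\Gamma_1,\dots,\Gamma_m)$ of real symmetric matrices with zero diagonal such that
$$A(v):=I-\sum_cv_c\Gamma_c\succeq0\qquad\forall v\in[-1,1]^m.$$
A *contact atom* is a tuple $v\otimes hh^{\mathrm T}$ with $v\in[-1,1]^m$, $\|h\|_2=1$ and $A(v)h=0$. In our instances, $\Gamma$ plays the role of the negative gradient at the optimum, and the contact atoms are the maximizers of the basis selection step of [1].

We say that $\Gamma$ *forces $k$ units* if there is a positive combination $W^\star$ of contact atoms with the following property. Every nonnegative combination of contact atoms that agrees with $W^\star$ off the diagonal has at least $k$ terms.

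**Lemma 1** (From certificates to training sets). *Suppose that a certificate in dimension $d'\le d$ forces $k$ units, and that $n\ge d'(d'+1)/2$. Then there is an instance of (1) with the squared loss in which every optimal solution has at least $k$ units.*

**Coloured trees.** A *coloured tree* is a rooted tree whose edges have colours in $[m]$. The *label* $\xi(i)\in\mathbb F_2^m$ of a vertex $i$ is the sum of $e_c$ over the colours $c$ of the edges on the path from the root to $i$.

A *system of rank $r$* is a finite family of coloured trees, each with an attached vector in $\mathbb R^r$. We require that, for every colour $c$, the vectors of the trees containing that colour span $\mathbb R^r$. For a non-root vertex $i$, let $u_i$ be the vector of its tree. The *size* of the system is $r$ plus the number of non-root vertices. Define
$$E_\xi=\operatorname{span}\big\{u_iu_j^{\mathrm T}+u_ju_i^{\mathrm T}:\ i\ne j\text{ non-root},\ \xi(i)+\xi(j)+e_c=\xi\text{ for some }c\big\},\qquad\rho=\sum_{\xi\in\mathbb F_2^m}\dim E_\xi.$$

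**Lemma 2** (From trees to certificates). *A system of rank $r$ and size $d'$ yields a certificate in dimension $d'$ that forces at least*
$$\max\left\{\frac\rho r,\ \ 2^mr\left(1-\sqrt{1+\frac1r-\frac{2\rho}{2^mr^2}}\right)\right\}\tag{3}$$
*units. If $r=1$, then $\dim\ker A(v)\le1$ for all $v\in[-1,1]^m$.*

Both lemmas are proved in Appendix B. The pencil is a signed Laplacian in which an edge of colour $c$ carries the sign $s_c$. A tree has no cycles, so the pencil is singular at every vertex $s$ of the cube. Its kernel vectors have entries proportional to $\chi_{\xi(i)}(s)$. The entries of $W$ are then Fourier coefficients of $s\mapsto G_s$, and $\rho$ counts how many independent ones the training outputs determine.

**An explicit example.** Let $m\ge4$ be even, and split $[m]$ into two halves. Take a spanning tree, rooted at $0$, of the union of the two corresponding coordinate subcubes of $\mathbb F_2^m$. Colour each edge by its direction, and let $r=u=1$. The size is $d=2^{m/2+1}-1$.

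For any $\xi\ne0$, we can flip one coordinate so that both halves become non-zero. The result is the sum of two non-root labels. Also, $0=e_1+(e_1+e_2)+e_2$, where $1$ and $2$ lie in the same half. Hence $\rho=2^m$, and every optimal solution needs $2^m$ units. For $m=8$ and $d=31$ this gives $256$ units, which already exceeds $dm=248$.

**Three constructions.** The example has many colliding sums, and it applies to only one value of $d$. The next three lemmas cover all dimensions. They are proved in Appendix C.

**Lemma 3** (Random walks). *Let $N\ge\max(m,2)$ and $M=m\binom N2$. There is a path with $N$ edges, using all $m$ colours, whose non-root labels $X_1,\dots,X_N$ satisfy*
$$\big|\{X_i+X_j+e_c:\ i<j,\ c\in[m]\}\big|\ \ge\ \frac{M}{1+O(m^{-1/2})+2M/2^m}.$$

When $d$ is large, we can take $r$ copies of such a path, but this loses a constant factor. To avoid the loss, we use many more trees than $r$ and attach generic vectors to them. Colliding sums then contribute independent directions to $E_\xi$.

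**Lemma 4** (Overcomplete systems). *If $m\to\infty$ and $md^2/2^m\to\infty$, there are certificates in dimension at most $d$ that force $(1-o(1))\,d\sqrt{m2^m}$ units.*

When $m\ge d$, a tree with fewer than $d$ edges cannot contain every colour. We then replace signs by roots of unity, and let each edge use many outputs.

**Lemma 5** (Chains of polygons). *Let $b\ge1$ and $m\ge2b$. There is a certificate in dimension $2b+1$ that forces at least*
$$m\cdot\max\{1,\ 2(b-1)(b-2)(1-16/b)\}$$
*units, and that has $\dim\ker A(v)\le1$ for all $v\in[-1,1]^m$.*

## 5 Analysis of the worst-case width

**Theorem 1** (Tightness of Proposition 1). *The following hold for PNs and for FMs. The lower bounds hold already for the squared loss.*

*(i) For all $d\ge3$, $n\ge6$ and $m\ge1$, we have $K(n,d,m)=\Theta(B)$.*

*(ii) If $n,d,m\to\infty$ and $D/2^m\to0$, then $K(n,d,m)=(1-o(1))\,D$.*

*(iii) If $n,d,m\to\infty$ and $D/2^m\to\infty$, then $K(n,d,m)=(1-o(1))\sqrt{2^{m+1}D}$.*

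The proof is in Appendix D. Table 1 lists the resulting asymptotics.

**Table 1.** Worst-case width under the $l_1/l_\infty$ penalty as $n,d,m\to\infty$. The $l_1$ bound of [1] is $\min(nm+1,dm)$.

| | $D/2^m\to0$ | $D/2^m\to\infty$ |
|---|---|---|
| Few examples, $n\le p$ | $nm$ | $\sqrt{nm\,2^{m+1}}$ |
| Many examples, $n\ge p$ | $md^2/2$ | $d\sqrt{m2^m}$ |

The bound $nm+1$ of [1] is therefore asymptotically optimal when $n\le p$ and $nm=o(2^m)$, and Proposition 1 improves on it in the other three cells. With enough examples, the width is linear in $d$ for fixed $m$, but its coefficient grows like $\sqrt{m2^m}$. This growth continues until $m\approx2\log_2d$, where the width reaches the order of the number of entries of $W$.

## 6 Consequences

The results of this section are proved in Appendix E.

### 6.1 Multi-class classification

The multi-class logistic loss is invariant to a common shift of the outputs, and its labels are discrete. The first obstacle costs two outputs, and the second is removed by repeating examples.

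**Corollary 1** (Logistic loss). *For all $d\ge3$ and $m\ge3$, there are a finite training set with labels in $[m]$ and a value of $\tau$ such that every optimal PN for (1) with the multi-class logistic loss has $\Omega(\min\{md^2,\,d\sqrt{m2^m}\})$ units.*

We do not bound the number of examples in this corollary.

### 6.2 Compatible measurements

Consider $m$ binary measurements on $\mathbb C^d$ with effects $(I\pm M_c)/2$. A *parent* is a family of positive semidefinite matrices $P_j$ with $\sum_jP_j=I$, such that $M_c=\sum_jv_{j,c}P_j$ for some $v_j\in[-1,1]^m$. This definition allows randomized post-processing. If a parent exists, then one exists with at most $\min\{2^m,(m+1)d^2\}$ outcomes [13].

**Corollary 2** (Size of a parent). *For all $d\ge3$ and $m\ge1$, there are $m$ compatible binary measurements on $\mathbb C^d$ such that every parent has $\Omega(\min\{2^m,md^2\})$ outcomes.*

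### 6.3 Allowing a larger penalty

The convergence theorem of [1] lets the output exceed the constraint $\tau$ by a fixed factor. With such slack, a bound of order $dm$ returns. The proof combines Maurey's sampling argument [14] with an exact correction.

**Proposition 2** (Width with slack). *Let $\delta>0$. For every network $U$, there is a network that computes the same function, has penalty at most $(1+\delta)\|U\|_{1,\infty}$, and has at most $\lceil dm/\delta^2\rceil+2dm$ units.*

## 7 Conclusion and future directions

We determined the worst-case width of optimal $l_1/l_\infty$ multi-output PNs and FMs up to an absolute constant, for $d\ge3$ and $n\ge6$. Rank reduction gives the best possible order, and the $dm$ bound for the $l_1$ penalty does not carry over to exact optima.

Two questions remain for this penalty. We have not found the leading constant when $D$ is comparable to $2^m$, or when $m$ or $d$ is fixed. We also do not know the correct dependence on $\delta$ in Proposition 2, although Theorem 1 shows that it cannot be removed.

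## References

[1] M. Blondel, V. Niculae, T. Otsuka and N. Ueda. Multi-output polynomial networks and factorization machines. *NIPS*, 2017. arXiv:1705.07603.

[2] R. Livni, S. Shalev-Shwartz and O. Shamir. On the computational efficiency of training neural networks. *NIPS*, 2014.

[3] S. Rendle. Factorization machines. *ICDM*, 2010.

[4] J. Shenouda, R. Parhi, K. Lee and R. D. Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. arXiv:2305.16534.

[5] S. Friedland and L.-H. Lim. Nuclear norm of higher-order tensors. *Math. Comp.*, 2018.

[6] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.

[7] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.

[8] C. Riener and M. Schweighofer. Optimization approaches to quadrature. *J. Complexity*, 2018.

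[9] P. J. di Dio and M. Kummer. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *Math. Ann.*, 2021.

[10] K.-C. Ha and S.-H. Kye. Separable states with unique decompositions. *Comm. Math. Phys.*, 2014.

[11] A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 2002.

[12] A. Bluhm and I. Nechita. Joint measurability of quantum effects and the matrix diamond. *J. Math. Phys.*, 2018.

[13] P. Skrzypczyk, M. J. Hoban, A. B. Sainz and N. Linden. The complexity of compatible measurements. arXiv:1908.10085.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

---

# Supplementary material

Throughout, $O(U)\in\mathbb R^{n\times m}$ denotes the matrix of training outputs of $U$.

## A Upper bound (Proposition 1)

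Let $\mathcal L$ be the linear map from symmetric matrices to $\mathbb R^n$ with $\mathcal L(hh^{\mathrm T})=(\sigma(h,x_i))_{i\in[n]}$. Its rank is at most $\min(n,p)$.

Given a feasible network, write $v_j=\|v_j\|_\infty\sum_s\theta_{j,s}\,s$, where the $\theta_{j,s}$ are convex weights on $\{\pm1\}^m$. Put $G_s=\sum_j\|v_j\|_\infty\theta_{j,s}h_jh_j^{\mathrm T}$. Then
$$O(U)=\sum_s\mathcal L(G_s)\,s^{\mathrm T},\qquad G_s\succeq0,\qquad\sum_s\operatorname{tr}G_s\le\tau.$$
Conversely, eigendecomposition turns any such family into a feasible network with at most $\sum_s\operatorname{rank}G_s$ units. The set of feasible outputs is therefore compact, and an optimal output $O^\star$ exists.

Among the positive semidefinite families that represent $O^\star$, consider those of minimum total trace. Choose one of these with minimum total rank, and let $r_s=\operatorname{rank}G_s$.

Suppose that $\sum_sr_s(r_s+1)/2>D$. Then there is a non-zero family of symmetric matrices $\Delta_s$ with
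$$\operatorname{range}\Delta_s\subseteq\operatorname{range}G_s,\qquad\sum_s\mathcal L(\Delta_s)\,s^{\mathrm T}=0.$$
For small $|t|$, the family $G_s+t\Delta_s$ is positive semidefinite and represents $O^\star$. Minimality of the trace gives $\sum_s\operatorname{tr}\Delta_s=0$, so some $\Delta_s$ has a negative eigenvalue. Increasing $t$ to the largest value that preserves positive semidefiniteness lowers the total rank. This is a contradiction.

Hence $\sum_sr_s\le D$. By the Cauchy–Schwarz inequality, we also have $(\sum_sr_s)^2\le2^m\sum_sr_s^2\le2^{m+1}D$. ∎

## B Certificates

### B.1 From certificates to training sets (Lemma 1)

Padding the inputs with zero features changes neither the optimal value nor the smallest width of an optimal solution. The same holds for adding examples with $x=0$. We may therefore assume that $d=d'$ and $n=d(d+1)/2$.

Take the inputs $e_a$ for $a\in[d]$ and $e_a+e_b$ for $a<b$. For both models, the off-diagonal entries of $W(U)$ are linear functions of $O(U)$. Since $\Gamma$ has zero diagonal, there is a matrix $Y$ with $\langle Y,O(U)\rangle=\langle\Gamma,W(U)\rangle$ for all $U$.

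Write $W^\star=\sum_j\lambda_j\,v_j^\star\otimes h_j^\star h_j^{\star\mathrm T}$ as a positive combination of contact atoms. Let $\tau=\sum_j\lambda_j$, and let $O^\star$ be the output of the corresponding network. This network is feasible, and $\langle Y,O^\star\rangle=\tau$. Every feasible $U$ satisfies
$$\langle Y,O(U)\rangle=\sum_jh_j^{\mathrm T}\Big(\sum_cv_{j,c}\Gamma_c\Big)h_j\le\sum_j\|v_j\|_\infty\|h_j\|_2^2\le\tau.\tag{4}$$

Use the rows of $O^\star+Y$ as targets. For any feasible output $O$, (4) gives
$$\|O-O^\star-Y\|_F^2=\|O-O^\star\|_F^2+2\langle Y,O^\star-O\rangle+\|Y\|_F^2\ \ge\ \|O-O^\star\|_F^2+\|Y\|_F^2.$$
Thus every optimal $U$ has $O(U)=O^\star$, and equality holds throughout (4). It follows that $\|h_j\|_2=1$ and $A(v_j/\|v_j\|_\infty)h_j=0$ for every unit. So $W(U)$ is a nonnegative combination of contact atoms, one per unit, and it agrees with $W^\star$ off the diagonal. Hence $U$ has at least $k$ units. ∎

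### B.2 From trees to certificates (Lemma 2)

**The pencil.** The variables are a vector $z_0\in\mathbb R^r$ and one scalar $z_i$ for each non-root vertex. At the root of a tree with vector $u$, we use the value $u^{\mathrm T}z_0$. For $v\in[-1,1]^m$, define the quadratic form
$$Q_v(z)=\sum_{\text{edges }\{i,j\}}\big(z_i^2+z_j^2-2v_{c(i,j)}z_iz_j\big),$$
where $c(i,j)$ is the colour of the edge. Every term is nonnegative.

The matrix $R$ of $Q_0$ is positive definite, by the spanning condition. It consists of an $r\times r$ block for $z_0$ and a diagonal block for the other variables. Put $h=R^{1/2}z$, and define $\Gamma$ by
$$Q_v(z)=\|h\|_2^2-\sum_cv_c\,h^{\mathrm T}\Gamma_ch.$$
Each product $z_iz_j$ multiplies a non-root coordinate either by a different non-root coordinate or by a linear form in $z_0$. Hence every $\Gamma_c$ has zero diagonal, and $\Gamma$ is a certificate.

**The kernel.** The term of an edge of colour $c$ vanishes exactly when $z_i=z_j=0$, or when $|v_c|=1$ and $z_j=v_cz_i$. Suppose that $Q_v(z)=0$ and $z\ne0$. Then $|z_i|$ is constant on each tree, so $z_0\ne0$. By the spanning condition, each colour occurs in a tree on which this constant is non-zero. Therefore $v$ is a sign vector $s$, and
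$$z_i=\chi_{\xi(i)}(s)\,u_i^{\mathrm T}z_0.$$
Conversely, this formula gives a zero of $Q_s$ for every $s$ and every $z_0$. This proves the claim about the kernel when $r=1$.

**The span.** Take a nonnegative combination of contact atoms, and absorb the weights into the vectors $z$. Let $G_s$ be the sum of $z_0z_0^{\mathrm T}$ over the terms with sign vector $s$. The combination is a linear function of $(G_s)_s$. Every positive semidefinite family arises in this way, and the number of terms is at least $\sum_s\operatorname{rank}G_s$.

For distinct non-root vertices $i$ and $j$, the $(i,j)$ entry of $W_c$ is a fixed positive multiple of
$$\sum_ss_c\,\chi_{\xi(i)}(s)\chi_{\xi(j)}(s)\,u_i^{\mathrm T}G_su_j=u_i^{\mathrm T}\,\widehat G\big(\xi(i)+\xi(j)+e_c\big)\,u_j,\qquad\widehat G(\xi):=\sum_s\chi_\xi(s)G_s.$$
The Fourier transform is invertible. So the linear map $\Phi$ that sends $(G_s)_s$ to the off-diagonal part of $W$ has rank at least $\rho$.

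**Counting dimensions.** The image under $\Phi$ of the positive definite families is open in the range of $\Phi$. The positive semidefinite families with a given rank profile $(k_s)_s$ form a manifold of dimension $\sum_s\big(rk_s-\binom{k_s}2\big)$. If this dimension is less than $\rho$, the image of the manifold has measure zero in the range of $\Phi$.

There are finitely many rank profiles. We can therefore choose $W^\star$, coming from a positive definite family, such that every representation of its off-diagonal part satisfies
$$\sum_s\Big(rk_s-\binom{k_s}2\Big)\ge\rho.$$
This gives $\sum_sk_s\ge\rho/r$, which is the first bound in (3).

For $0\le k\le r$ we have $2rk-k(k-1)\le r(r+1)-(r-k)^2$. Hence $\sum_s(r-k_s)^2\le2^mr(r+1)-2\rho$. By Cauchy–Schwarz,
$$2^mr-\sum_sk_s\le\sqrt{2^m\big(2^mr(r+1)-2\rho\big)},$$
which is the second bound in (3). ∎

## C The three constructions

### C.1 Random walks (Lemma 3)

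Give edge $t$ the colour $c_t=t$ for $t\le m$. For $t>m$, choose the colours $c_t$ independently and uniformly. Let $Z$ be the number of ordered pairs of triples $(i,j,c)$, $(i',j',c')$, with $i<j$ and $i'<j'$, such that
$$X_i+X_j+e_c=X_{i'}+X_{j'}+e_{c'}.$$
There are $M$ triples, so by Cauchy–Schwarz the number of distinct sums is at least $M^2/Z$. It suffices to show that
$$\mathbb EZ\le M+O(\sqrt m\,N^2)+2M^2/2^m.\tag{5}$$

Let $\Delta$ be the symmetric difference of the integer intervals $(i,j]$ and $(i',j']$. With $c$ and $c'$ independent and uniform, put
$$q(\Delta)=\Pr\Big[\sum_{t\in\Delta}e_{c_t}+e_c+e_{c'}=0\Big].$$
Then $\mathbb EZ=m^2\sum q(\Delta)$, where the sum is over ordered pairs of intervals.

At most $6(w+1)N^2$ pairs of intervals have $|\Delta|=w$. To see this, sort the four endpoints as $a_1\le a_2\le a_3\le a_4$, so that $\Delta=(a_1,a_2]\cup(a_3,a_4]$. The sorted list is determined by $a_1$, $a_3$ and $a_2-a_1\in\{0,\dots,w\}$. There are at most six ways to split it into two intervals.

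**Case $\Delta=\emptyset$.** Here $q=1/m$, and these pairs contribute $M$ to $\mathbb EZ$.

**Case $\emptyset\ne\Delta\subseteq[m]$.** Here $q=2/m^2$ if $|\Delta|=2$, and $q=0$ otherwise. These pairs contribute at most $36N^2$.

**Remaining case.** Let $w=|\Delta|$ and $w'=|\Delta\setminus[m]|\ge1$. The deterministic part of the sum has Hamming weight $w-w'$, and the random part has weight at most $w'+2$. So $q=0$ unless $w\le2w'+2$.

Let $s$ be uniform on $\{\pm1\}^m$, and let $\mu=\frac1m\sum_cs_c$. Fourier inversion gives
$$q(\Delta)=\mathbb E\Big[\mu^{w'+2}\prod_{t\in\Delta\cap[m]}s_t\Big].$$
Whenever $q\ne0$, we have $w'+2\ge\max(3,w/2+1)$. Thus in all cases $q(\Delta)\le\mathbb E|\mu|^{\max(3,\,w/2+1)}$.

The event $|\mu|=1$ has probability $2^{1-m}$, so it contributes at most $2M^2/2^m$ to $\mathbb EZ$. For $0\le x<1$,
$$\sum_{w\ge1}(w+1)\,x^{\max(3,\,w/2+1)}=O\Big(\frac{x^3}{(1-x)^2}\Big).$$
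If $|\mu|<1$, then $1-|\mu|\ge2/m$. Using $\mathbb E\mu^4\le3/m^2$ and Hoeffding's inequality, we get
$$\mathbb E\Big[\frac{|\mu|^3}{(1-|\mu|)^2};\ |\mu|<1\Big]\le4\,\mathbb E|\mu|^3+\frac{m^2}4\Pr\big[|\mu|>\tfrac12\big]=O(m^{-3/2}).$$
So the event $|\mu|<1$ contributes $O(\sqrt m\,N^2)$ to $\mathbb EZ$. This proves (5). ∎

### C.2 Overcomplete systems (Lemma 4)

Fix an integer $J\ge4$. All limits below are taken with $J$ fixed.

**Clusters.** Choose disjoint sets $S_1,\dots,S_J\subset[m]$, each of size $\lceil2\log_2m\rceil$. Let $C$ be the set of remaining colours, so that $|C|=(1-o(1))m$. Let $V_\alpha\subset\mathbb F_2^m$ be the subcube spanned by the directions in $S_\alpha$. Its size $L$ lies in $[m^2,2m^2]$. Put
$$\varphi=L^2|C|/2^m,\qquad P=\lfloor\varphi^{-1/2}\rfloor.$$
Then $P\to\infty$, $P^2\varphi\le1$ and $P^2\varphi\to1$.

For each type $\alpha\in[J]$, create $P$ *clusters*. A cluster $\gamma$ of type $\alpha$ receives an independent uniform point $y_\gamma\in\mathbb F_2^m$. Its coloured tree starts with a path, of length between $1$ and $m$, from the root to a vertex labelled $y_\gamma$. It continues with a spanning tree of $y_\gamma+V_\alpha$. The tree has at most $m+L$ non-root vertices.

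**The system.** Define
$$N_1=1+m+P(m+L),\qquad b=\lfloor d/(JN_1)\rfloor,\qquad r=Jb.$$
We have $N_1=(1+o(1))\sqrt{2^m/m}$. The hypothesis then gives $b\to\infty$ and $r=(1+o(1))\,d\sqrt{m/2^m}$.

Take $b$ copies of the tree of each cluster $\gamma$. Their vectors are the columns of a matrix $U_\gamma\in\mathbb R^{r\times b}$, to be chosen below. Add $r$ stars, each with one edge of every colour, with the vectors $e_1,\dots,e_r$. The stars ensure the spanning condition. The size of the system is at most $rN_1\le d$.

**Hits.** Consider two clusters $\gamma,\gamma'$ of different types $\alpha,\alpha'$. We say that this pair *hits* $\xi$ if
$$\xi\in y_\gamma+y_{\gamma'}+V_\alpha+V_{\alpha'}+\{e_c:c\in C\}.$$
The set on the right has exactly $L^2|C|$ elements, so a hit has probability $\varphi$. For two distinct pairs, the sums $y_\gamma+y_{\gamma'}$ are independent, even if the pairs share a cluster.

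The number $H_\xi$ of pairs that hit $\xi$ therefore has mean
$$\Lambda=\binom J2P^2\varphi=\binom J2-o(1),$$
and variance at most $\Lambda\le\binom J2$. It follows that
$$\mathbb E\min\Big\{H_\xi,\binom J2\Big\}\ge\Lambda-\sqrt\Lambda\ge\binom J2-J-o(1).$$

Call $\xi$ *good* if no two of the pairs that hit it share a cluster. The probability that $\xi$ is not good is at most $(JP)^3\varphi^2\le J^3/P=o(1)$. Averaging over $\xi$, we can fix the points $y_\gamma$ so that
$$\sum_{\xi\text{ good}}\min\Big\{H_\xi,\binom J2\Big\}\ge2^m\Big(\binom J2-J-o(1)\Big).\tag{6}$$

**Generic vectors.** If $\{\gamma,\gamma'\}$ hits $\xi$, then $E_\xi$ contains $uu'^{\mathrm T}+u'u^{\mathrm T}$ for every column $u$ of $U_\gamma$ and every column $u'$ of $U_{\gamma'}$.

Fix a good $\xi$, and split the coordinates of $\mathbb R^r$ into $J$ blocks of size $b$. Select $\min\{H_\xi,\binom J2\}$ of the hitting pairs, and assign to each a different unordered pair of distinct blocks. Let the matrices of its two clusters be the coordinate embeddings of these two blocks. This choice is consistent, because the hitting pairs are disjoint. It gives
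$$\dim E_\xi\ge b^2\min\Big\{H_\xi,\binom J2\Big\}.\tag{7}$$

A suitable minor is thus a non-zero polynomial in the entries of the matrices $U_\gamma$, and (7) holds wherever that minor does not vanish. There are finitely many $\xi$, so a single choice of the matrices satisfies (7) for all good $\xi$.

By (6) and (7), we have $2\rho/(2^mr^2)\ge1-3/J-o(1)$. Lemma 2 now forces at least
$$2^mr\big(1-\sqrt{3/J}-o(1)\big)=\big(1-\sqrt{3/J}-o(1)\big)\,d\sqrt{m2^m}$$
units. Since $J$ was arbitrary, the lemma follows. ∎

### C.3 Chains of polygons (Lemma 5)

**One polygon.** For an integer $q\ge2$, let
$$g(\theta)=\sum_{a=0}^{q-1}\big|\sin\big(\theta+(a+\tfrac12)\pi/q\big)\big|.$$
This function has period $\pi/q$. For $|\theta|\le\pi/(2q)$, all the sines are nonnegative, and summing them gives $g(\theta)=\cos\theta/\sin(\pi/(2q))$. So $g$ attains its maximum $1/\sin(\pi/(2q))$ exactly on $(\pi/q)\mathbb Z$. At those points, none of the sines vanishes.

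**The pencil.** Write $m=q_1+\dots+q_b$ with the $q_j$ as equal as possible, so that $2\le q_j\le2m/b$. Let $\omega_j=e^{\mathrm i\pi/q_j}$. The variables are $z_0\in\mathbb R$ and $z_1,\dots,z_b\in\mathbb C$. Let $h\in\mathbb R^{2b+1}$ list their real coordinates, each scaled by $1$ or $\sqrt2$ so that
$$\|h\|_2^2=\sum_{j=1}^b\big(|z_{j-1}|^2+|z_j|^2\big).$$
Index the outputs by pairs $(j,a)$ with $j\in[b]$ and $0\le a<q_j$, and define
$$h^{\mathrm T}\Gamma_{j,a}h=2\sin\Big(\frac\pi{2q_j}\Big)\operatorname{Im}\Big(e^{\mathrm i\pi(a+1/2)/q_j}\,z_j\bar z_{j-1}\Big).$$
These matrices have zero diagonal. By the formula for $g$,
$$\sum_a|h^{\mathrm T}\Gamma_{j,a}h|\le2|z_j||z_{j-1}|\le|z_{j-1}|^2+|z_j|^2.$$
Both inequalities are equalities exactly when $z_j=\omega_j^{t_j}z_{j-1}$ for some integer $t_j$.

Hence $\Gamma$ is a certificate, and its contact atoms are indexed by $t\in\mathcal G:=\prod_j\mathbb Z_{2q_j}$. They are given by
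$$z_j=z_0\prod_{l\le j}\omega_l^{t_l},\qquad v_{j,a}=\psi_j(t_j+a),$$
where $\psi_j$ equals $1$ on $\{0,\dots,q_j-1\}$ and $-1$ on the rest of $\mathbb Z_{2q_j}$. Here $|z_0|$ is fixed by normalization. The vector $v$ determines $t$, so the kernel of $A(v)$ has dimension at most one.

**The span.** There are finitely many contact atoms. A generic positive combination of them therefore needs as many terms as the dimension spanned by their off-diagonal parts. This dimension is that of the space of functions of $t$ spanned by the off-diagonal entries, and we may compute it over $\mathbb C$.

Since $\psi_j(t+q_j)=-\psi_j(t)$, the functions $v_{j,0},\dots,v_{j,q_j-1}$ span all translates of $\psi_j$. For odd $\alpha$, the Fourier coefficient of $\psi_j$ is $4/(1-\omega_j^{-\alpha})\ne0$. So their span contains $t\mapsto\omega_j^{\alpha t_j}$ for each of the $q_j$ odd residues $\alpha$ modulo $2q_j$.

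Write $\mathbf 1_i=e_1+\dots+e_i$, with $\mathbf 1_0=0$. Multiplying by $z_i$ or $\bar z_i$, and by $z_{i'}$ or $\bar z_{i'}$, we obtain all characters of $\mathcal G$ with frequencies
$$\alpha e_j+\varepsilon\mathbf 1_i+\varepsilon'\mathbf 1_{i'},\qquad0\le i<i'\le b,\quad\varepsilon,\varepsilon'\in\{\pm1\},\quad j\in[b],\quad\alpha\text{ odd}.\tag{8}$$
Distinct characters are linearly independent, so it remains to count distinct frequencies.

**Counting.** Fixing $i=0$, $i'=b$ and $\varepsilon'=1$ gives $m$ distinct frequencies.

For the second bound, restrict to $i\ge1$, $i'\ge i+2$ and
$$j\notin\{i-1,\dots,i+2\}\cup\{i'-1,\dots,i'+2\}.$$
We claim that (8) then determines all its parameters. Reduce the vector modulo $2$, and pad it with zeros at positions $0$ and $b+1$. The positions $l$ at which entries $l$ and $l+1$ differ are $i$, $i'$, $j-1$ and $j$. Among these four distinct integers, only $j-1$ and $j$ are consecutive. This determines $j$, $i$ and $i'$.

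Entry $i'$ of (8) equals $\varepsilon'$, and entry $i$ equals $\varepsilon+\varepsilon'$. All moduli are at least $4$, so these entries determine both signs. Entry $j$ then determines $\alpha$.

There are $\binom{b-1}2$ choices of $(i,i')$ and four choices of signs. For each, at most eight values of $j$ are excluded, which leaves at least $m-16m/b$ choices of $(j,\alpha)$. The total is at least $2(b-1)(b-2)(1-16/b)\,m$. ∎

## D Tightness (Theorem 1)

The upper bounds are Proposition 1. For the lower bounds, let $d'$ be the largest integer with $d'\le d$ and $d'(d'+1)/2\le n$. Then $d'\ge3$ and $D=\Theta(md'^2)$. Moreover, $D=(1+o(1))\,md'^2/2$ when $n,d\to\infty$. By Lemma 1, it suffices to construct certificates in dimension at most $d'$.

**Case $m\ge d'-1$.** Apply Lemma 5 with $b=\lfloor(d'-1)/2\rfloor$. It forces $\Omega(md'^2)$ units, and $(1-o(1))\,md'^2/2$ units when $d'\to\infty$. This proves (i) and (ii) in this case.

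**Case $m<d'-1$.** Put
$$N_0=\max\big\{m,\ 2,\ \lceil\sqrt{2^m/m}\,\rceil\big\},\qquad N=\min\{d'-1,N_0\},\qquad r=\lfloor d'/(N+1)\rfloor.$$
Then $N\ge\max(m,2)$, $N_0=\Theta(\sqrt{2^m/m})$ and $r=\Omega(d'/N)$. Since $mN^2=O(2^m)$, Lemma 3 gives a path with $T=\Omega(mN^2)$ distinct sums.

Take $r$ copies of this path, with the vectors $e_1,\dots,e_r$. The size of the system is $r(N+1)\le d'$. For each of the $T$ sums $\xi$, the space $E_\xi$ consists of all symmetric $r\times r$ matrices. So $\rho\ge Tr(r+1)/2$, and Lemma 2 forces at least
$$\frac{T(r+1)}2=\Omega(mNd')=\Omega\big(\min\{md'^2,\ d'\sqrt{m2^m}\}\big)=\Omega(B)$$
units. This proves (i).

For (ii), take $N=d'-1$ and $r=1$ instead. Then $M=(1-o(1))D=o(2^m)$, and Lemmas 2 and 3 force $(1-o(1))D$ units.

**Part (iii).** Here $md'^2/2^m\to\infty$. Lemma 4 forces $(1-o(1))\,d'\sqrt{m2^m}=(1-o(1))\sqrt{2^{m+1}D}$ units. ∎

## E Proofs for Section 6

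### E.1 Logistic loss (Corollary 1)

Appendix D gives a certificate $\Gamma$ with $m-2$ outputs that forces $k=\Omega(\min\{md^2,d\sqrt{m2^m}\})$ units. We work in its dimension, and pad with zero features at the end. Append the two matrices
$$\Gamma_{m-1}=I-\tfrac12\sum_{c\le m-2}\Gamma_c,\qquad\Gamma_m=-I-\tfrac12\sum_{c\le m-2}\Gamma_c.$$
The $m$ matrices now sum to zero. Since $\|\sum_{c\le m-2}\Gamma_c\|_{\mathrm{op}}\le1$, we have $\Gamma_{m-1}\succ0$ and $\Gamma_m\prec0$. Also, $\Gamma_{m-1}-\Gamma_m=2I$.

As in (4), every feasible network satisfies $\langle\Gamma,W(U)\rangle\le3\tau$. Equality requires every unit to be a multiple of an original contact atom with $(1,-1)$ appended to $v$. Extend the atoms of $W^\star$ in this way, and let $\tau$ be their total weight.

Use the inputs of Appendix B.1. For PNs they determine all of $W$, so $\langle\Gamma,W(U)\rangle=\langle Y,O(U)\rangle$ for a matrix $Y$ whose rows sum to zero. Let $O^\star$ be the output matrix of $W^\star$. For small $\eta>0$, the vectors $\pi_i=\operatorname{softmax}(o_i^\star)+\eta Y_i$ are positive probability vectors. Consider the objective
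$$F_\pi(O)=\sum_i\Big(\log\sum_ce^{o_{i,c}}-\pi_i^{\mathrm T}o_i\Big).$$
Its gradient at $O^\star$ is $-\eta Y$, so $O^\star$ minimizes it over the feasible outputs.

This minimizer is unique. Indeed, $F_\pi$ is strictly convex modulo shifts of the rows, so any other minimizer $O$ differs from $O^\star$ by a constant in each row. Then $\langle Y,O\rangle=3\tau$. By the equality condition, the last two columns of $O$ sum to zero. The same holds for $O^\star$, so the shifts vanish.

The outputs of feasible networks with fewer than $k$ units form a compact set. This set does not contain $O^\star$, by the equality condition and the choice of $W^\star$. So the minimum of $F_\pi$ over this set is strictly larger than the optimal value.

The strict inequality persists if we replace the $\pi_i$ by close enough rational probability vectors. Let $Q$ be a common denominator of these vectors, and include input $x_i$ with label $c$ exactly $Q\pi_{i,c}$ times. The multi-class logistic loss on this training set is $QF_\pi$. ∎

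### E.2 Size of a parent (Corollary 2)

If $m\ge d-1$, use Lemma 5 with $b=\lfloor(d-1)/2\rfloor$. Otherwise, use a single copy of the path from Appendix D, with $d'=d$. In both cases we obtain a certificate in dimension at most $d$ that forces $k=\Omega(\min\{2^m,md^2\})$ units and has $\dim\ker A(v)\le1$ for all $v\in[-1,1]^m$.

Write $W^\star=\sum_j\lambda_j\,v_j^\star\otimes h_j^\star h_j^{\star\mathrm T}$, and let $S=\sum_j\lambda_jh_j^\star h_j^{\star\mathrm T}$. On the complexified range of $S$, define $M_c=S^{-1/2}W_c^\star S^{-1/2}$. These measurements have the parent $\big(\lambda_jS^{-1/2}h_j^\star h_j^{\star\mathrm T}S^{-1/2}\big)_j$.

Now let $(P_l)_l$ be any parent, with post-processing vectors $v_l$, and put $G_l=S^{1/2}P_lS^{1/2}$. Then $\sum_lG_l=S$ and $\sum_lv_{l,c}G_l=W_c^\star$, so
$$\sum_l\operatorname{tr}\big(A(v_l)G_l\big)=\operatorname{tr}S-\langle\Gamma,W^\star\rangle=0.$$
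Every term is nonnegative, so the range of $G_l$ lies in the kernel of $A(v_l)$. For $G_l\ne0$, this kernel is spanned by one real vector. Thus $v_l\otimes G_l$ is a positive multiple of a contact atom, and the parent has at least $k$ outcomes.

Finally, extend each $M_c$ by zero to $\mathbb C^d$. The extended measurements are compatible, and any parent of them compresses to a parent of the original measurements. ∎

### E.3 Width with slack (Proposition 2)

Let $\tau=\|U\|_{1,\infty}>0$ and $k=\lceil dm/\delta^2\rceil$. Draw $k$ units independently, choosing unit $j$ with probability $\|v_j\|_\infty/\tau$. Rescale each sampled output vector to have $l_\infty$ norm $\tau/k$.

The resulting network $\widehat U$ has penalty $\tau$ and satisfies $\mathbb E\,W(\widehat U)=W(U)$. Since $\|v\otimes hh^{\mathrm T}\|_F^2\le m$ whenever $\|v\|_\infty\le1$ and $\|h\|_2\le1$, some sample has an error $E=W(U)-W(\widehat U)$ with $\|E\|_F^2\le\tau^2m/k$.

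Let $m'$ be the power of two with $m\le m'<2m$. Let $s_1,\dots,s_{m'}\in\{\pm1\}^m$ be the rows of a Hadamard matrix of order $m'$, restricted to its first $m$ columns. Put $G_l=\frac1{m'}\sum_cs_{l,c}E_c$. Orthogonality of the columns gives
$$E_c=\sum_ls_{l,c}G_l,\qquad\sum_l\|G_l\|_F^2=\|E\|_F^2/m'.$$
Diagonalizing the matrices $G_l$ represents $E$ exactly, with at most $m'd$ units. Their total penalty is
$$\sum_l\|G_l\|_*\le\sqrt{m'd}\,\Big(\sum_l\|G_l\|_F^2\Big)^{1/2}=\sqrt d\,\|E\|_F\le\delta\tau.$$
Adding these units to $\widehat U$ completes the proof. ∎
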